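# Bayesian Prediction against Smooth Logarithmic Losses Costs a Sharp Factor of Four in Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Miyaguchi and Yamanishi introduced the *envelope complexity* as an upper bound on the minimax regret of smooth logarithmic losses. They also showed that it can exceed the minimax regret of the Gaussian location model. We determine what it measures and how large the excess can be. The envelope complexity at smoothness $L$ equals the supremum of the minimax regrets of all $L$-smooth models. For every penalty in every dimension, it lies between the Gaussian minimax regrets at precisions $L$ and $4L$, with no error term. The constant four is optimal, and is approached on every finite parameter set with at least two points. Consequently, every nested family of parameter sets has a prior that is adaptively minimax within a factor of two, up to a logarithmic term. The proof builds an unbiased description of the parameter from a reversible Markov chain on Gaussian decision cells.

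## 1 Introduction

Minimax regret measures how well one can predict, relative to a model, without assumptions on the data. Following Miyaguchi and Yamanishi (2018), we take a *model* to be a family of real losses $f_X(\theta)$, $X\in\mathcal X$, $\theta\in\mathbb R^d$, such that
$$\int e^{-f_X(\theta)}\,\nu(dX)\le1\qquad\text{for all }\theta\in\mathbb R^d .$$
Here $f$ is jointly measurable and $\nu$ is a $\sigma$-finite base measure. A *penalty* is any function $\gamma:\mathbb R^d\to(-\infty,\infty]$ that is bounded below and finite somewhere. We identify a nonempty set $K$ with the penalty that is $0$ on $K$ and $\infty$ elsewhere. The luckiness minimax regret is the *Shtarkov complexity* (Shtarkov, 1987; Grünwald, 2007),
$$S(\gamma;f)=\ln\int\sup_\theta e^{-f_X(\theta)-\gamma(\theta)}\,\nu(dX).$$
The Bayesian predictor with prior $\pi$ has regret
$$\mathrm{LREG}(\pi\mid\gamma;f)=\sup_X\Big\{-\ln\int e^{-f_X}d\pi-\inf_\theta\,[f_X(\theta)+\gamma(\theta)]\Big\}.$$

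The Shtarkov complexity is rarely computable, so one looks for bounds that use only a coarse property of the losses. A function $f$ is *$L$-upper smooth* if for every $\theta$ there is $b\in\mathbb R^d$ such that
$$f(v)\le f(\theta)+\langle b,v-\theta\rangle+\tfrac L2|v-\theta|^2\qquad\text{for all }v. \tag{1}$$
We call a model *$L$-smooth* if all its losses satisfy (1). The basic example is the Gaussian location model $\mathcal N(\theta,I/L)$ of precision $L$. We write $S_L(\gamma)$ for its Shtarkov complexity.

Miyaguchi and Yamanishi observed that a prior that does well against quadratic losses does equally well against all smooth losses. Their *envelope complexity*, written $C_L(\gamma)$ here, is the best regret bound obtained in this way. It is also the least regret of a Bayesian predictor in the Gaussian model. They estimated it for the $\ell_1$-penalty with their spike-and-tails (ST) prior, and showed that $C_L(\gamma)>S_L(\gamma)$ in that case.

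This strict inequality raises two questions. **(Q1)** *Is the excess a defect of Bayesian prediction, or are some smooth models really that hard?* **(Q2)** *How large can the excess be, over all penalties and dimensions?* Our answers are as follows.

- Some smooth models are that hard: $C_L(\gamma)$ is the supremum of $S(\gamma;f)$ over $L$-smooth models (Theorem 2).
- For every penalty and every dimension,
$$S_L(\gamma)\le C_L(\gamma)\le S_{4L}(\gamma), \tag{2}$$
and neither precision can be improved (Theorems 6 and 7). Thus a single prior, run for $n$ rounds against arbitrary $L$-upper smooth losses, has regret at most the minimax regret of $4n$ Gaussian rounds of precision $L$. This is false with $4n-1$.
- For every set $K$ we have $C_L(K)\le2S_L(K)$, and the bound can be made adaptive (Theorem 8). For penalties, the ratio $C_L/S_L$ is unbounded, as the exact asymptotics for the $\ell_1$-penalty show (Theorem 9).

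Section 2 answers (Q1). Section 3 constructs the Markov chain, and Section 4 uses it to answer (Q2). Section 5 returns to the ST prior. Section 6 relates the results to earlier work, and Section 7 concludes.

## 2 Envelope Complexity as a Minimax Regret

### 2.1 The Envelope of Quadratic Losses

Put
$$k_L(x,v)=e^{-L|x-v|^2/2},\qquad g_L(x)=\sup_\theta e^{-\gamma(\theta)}k_L(x,\theta),$$
so that $e^{S_L(\gamma)}=(L/2\pi)^{d/2}\int g_L(x)\,dx$. The *envelope* $\mathcal E_L(\gamma)$ consists of the positive measures $W$ on $\mathbb R^d$ such that
$$\int k_L(x,v)\,W(dv)\ge g_L(x)\qquad\text{for all }x. \tag{3}$$
The envelope complexity is
$$C_L(\gamma)=\inf_{W\in\mathcal E_L(\gamma)}\ln W(\mathbb R^d).$$
For real-valued $\gamma$ this is the quantity $C(\gamma,(L\mathcal Q)_\gamma)$ of Miyaguchi and Yamanishi, whose pre-prior is $e^{\gamma}W$. For a set $K$ we allow $W$ to have mass outside $K$, as the ST prior does for $\ell_1$-balls.

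A prior $\pi$ has regret at most $c$ in the Gaussian model exactly when $e^c\pi$ satisfies (3). Their reduction of smooth losses to quadratic ones takes the following form.

**Lemma 1 (Smooth losses).** *Let $W\in\mathcal E_L(\gamma)$ be finite, and let $\pi=W/W(\mathbb R^d)$. Then every $L$-smooth model satisfies*
$$S(\gamma;f)\le \mathrm{LREG}(\pi\mid\gamma;f)\le\ln W(\mathbb R^d).$$

*Proof.* Fix $X$ and $\theta$, take $b$ from (1), and put $x=\theta-b/L$. Completing the square gives $e^{-f_X(v)}\ge e^{-f_X(\theta)}k_L(x,v)/k_L(x,\theta)$. By (3),
$$\int e^{-f_X}dW\ge e^{-f_X(\theta)-\gamma(\theta)}.$$
This proves the second inequality. The first holds because the Bayes mixture has $\nu$-integral at most one. ∎

### 2.2 Duality

Call a finitely supported positive measure $\nu$ on $\mathbb R^d$ *admissible* if $\int k_L(x,v)\,\nu(dx)\le1$ for all $v$.

**Theorem 2 (Hardest smooth models).** *For every penalty,*
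$$C_L(\gamma)=\sup_{f\ L\text{-smooth}}S(\gamma;f)=\sup_{\nu\text{ admissible}}\ \ln\int g_L\,d\nu .$$
*When this value is finite, the infimum defining $C_L(\gamma)$ is attained.*

*Proof.* By Lemma 1, the first quantity is at least the second. An admissible $\nu$ is the base measure of a model with losses $\frac L2|x-\theta|^2$, so the second is at least the third. Write the third as $\ln M$ and assume $M<\infty$. It remains to find $W\in\mathcal E_L(\gamma)$ of mass at most $M$.

The positive measures of mass at most $M$ form a weak-$*$ compact subset of $C_0(\mathbb R^d)^*$, and each constraint in (3) is closed. It therefore suffices to satisfy (3) on an arbitrary finite set $\Xi$.

Suppose this is impossible. The vectors $(\int k_L(x,v)W(dv))_{x\in\Xi}$ then form a compact convex set disjoint from $g_L|_\Xi+\mathbb R_+^\Xi$. Strict separation gives a nonzero $\nu\in\mathbb R_+^\Xi$ with
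$$M\sup_v\sum_{x\in\Xi}\nu_xk_L(x,v)<\sum_{x\in\Xi}\nu_xg_L(x).$$
Dividing $\nu$ by the supremum on the left gives an admissible measure with $\int g_L\,d\nu>M$, a contradiction. ∎

Products of envelope measures lie in the envelope of the sum of the penalties, and products of admissible measures are admissible. Hence $C_L$, like $S_L$, is exactly additive:
$$C_L(\gamma_1\oplus\gamma_2)=C_L(\gamma_1)+C_L(\gamma_2), \tag{4}$$
where $(\gamma_1\oplus\gamma_2)(\theta,\theta')=\gamma_1(\theta)+\gamma_2(\theta')$.

## 3 Unbiased Descriptions from Gaussian Cells

Throughout this section, $\theta_1,\dots,\theta_N\in\mathbb R^d$ are distinct, and $\mu$ is a probability vector with positive entries. For an index $J\sim\mu$, we seek an unbiased estimate of $\theta_J$ that has small variance and carries little information about $J$. We write $\phi$ for the standard Gaussian density and $\mathcal N_m$ for the law $\mathcal N(m,I)$.

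### 3.1 Shtarkov Complexity at a Prescribed Law

For $\psi\in\mathbb R^N$ define the cells
$$\Omega_i(\psi)=\{y:\ \langle\theta_i,y\rangle+\psi_i\ge\langle\theta_j,y\rangle+\psi_j\ \text{ for all }j\}.$$
They partition $\mathbb R^d$ up to a null set. For $\sigma>0$ and a probability vector $\rho$, put
$$Z_\sigma(\beta)=\int\max_i e^{\beta_i}\phi(y-\sigma\theta_i)\,dy,\qquad s_\sigma(\rho)=\inf_{\beta\in\mathbb R^N}\Big\{\ln Z_\sigma(\beta)-\sum_i\rho_i\beta_i\Big\}. \tag{5}$$
We pass between $\beta$ and $\psi$ by
$$\beta_i=\sigma\psi_i+\tfrac{\sigma^2}2|\theta_i|^2. \tag{6}$$
With this convention, the $i$-th term in $Z_\sigma$ is maximal exactly on $\Omega_i(\psi)$.

The function $s_\sigma$ is concave, being an infimum of affine functions. We have $0\le s_\sigma\le\ln N$, since $\ln Z_\sigma(\beta)\ge\max_i\beta_i$ and $Z_\sigma(0)\le N$.

The objective in (5) is unchanged by adding a constant to $\beta$, and it is at least $(\min_i\rho_i)(\max_i\beta_i-\min_i\beta_i)$. So the infimum is attained when $\rho$ is positive. At a minimizer, differentiation gives
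$$\rho_i=\frac{e^{\beta_i}\,\mathcal N_{\sigma\theta_i}(\Omega_i(\psi))}{Z_\sigma(\beta)},\qquad s_\sigma(\rho)=\sum_i\rho_i\ln\frac{\mathcal N_{\sigma\theta_i}(\Omega_i(\psi))}{\rho_i}. \tag{7}$$

### 3.2 A Markov Chain on the Cells

From now on, $\psi$ denotes a minimizer for $s_1(\mu)$. Write $\Omega_i=\Omega_i(\psi)$ and $p_i=\mathcal N_{\theta_i}(\Omega_i)$, which is positive by (7). For $i\ne j$ define
$$r_{ij}=\frac1{p_i\,|\theta_i-\theta_j|}\int_{\Omega_i\cap\Omega_j}\phi(y-\theta_i)\,\mathcal H^{d-1}(dy),\qquad (Ah)_i=\sum_{j\ne i}r_{ij}(h_i-h_j),$$
where $\mathcal H^{d-1}$ is surface measure (counting measure if $d=1$). The operator $A$ acts coordinatewise on vector-valued functions of the index, such as $\theta=(\theta_i)_i$.

**Lemma 3 (Cell chain).** *The continuous-time chain with jump rates $r_{ij}$ is irreducible and reversible with respect to $\mu$. For every $\psi'\in\mathbb R^N$ and $\sigma>0$,*
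$$\ln\mathcal N_{\sigma\theta_i}(\Omega_i(\psi'))\le\ln p_i+(A\psi')_i-(A\psi)_i-(1-\sigma)\langle\theta_i,(A\theta)_i\rangle. \tag{8}$$

The logarithm of a cell's mass is concave in $\psi'$, and (8) is its tangent inequality at $\psi$. Appendix A gives the proof.

Let $(J_t)_{t\ge0}$ be this chain started from $\mu$, and let $P_t=e^{-tA}$ be its transition matrix. The operator $A$ is self-adjoint and nonnegative for $\langle h,h'\rangle_\mu=\sum_i\mu_i\langle h_i,h_i'\rangle$. Moreover, $\sum_i\mu_i(Ah)_i=0$ for every $h$. Put
$$D=\langle\theta,A\theta\rangle_\mu,\qquad I(t)=I(J_0;J_t),$$
where $I(\cdot\,;\cdot)$ is mutual information.

The next lemma is the main step. The chain was built at scale one, but we follow the complexity at a smaller scale $\sigma$ along it. The difference of scales produces the term $(1-\sigma)D$.

**Lemma 4 (Information along the chain).** *For $0<\sigma<1$,*
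$$\int_0^\infty\sigma e^{-\sigma t}I(t)\,dt+(1-\sigma)D\le s_1(\mu).$$

*Proof.* Let $\rho^k_t=P_t(k,\cdot)$ and $F(t)=\sum_k\mu_k\,s_\sigma(\rho_t^k)$. For $t>0$, each $\rho_t^k$ is positive. By concavity of $s_\sigma$, each function $t\mapsto s_\sigma(\rho_t^k)$ is locally Lipschitz on $(0,\infty)$. Fix a time $t$ at which all of them are differentiable. Let $\beta^k$ be a minimizer for $s_\sigma(\rho_t^k)$, and let $\psi^k$ correspond to it by (6).

The smooth function $u\mapsto\ln Z_\sigma(\beta^k)-\sum_i\rho_u^k(i)\beta_i^k$ lies above $s_\sigma(\rho_u^k)$ and touches it at $u=t$. Their derivatives at $t$ therefore agree, and equal $\sum_i\rho_t^k(i)(A\beta^k)_i$. Average over $k$ and use $\sum_k\mu_k\rho_t^k=\mu$. The quadratic term in (6) does not depend on $k$, so it drops out:
$$F'(t)=\sigma\sum_{k,i}\mu_k\,\rho_t^k(i)\,(A\psi^k)_i. \tag{9}$$

On the other hand, (7) and (8) give
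$$s_\sigma(\rho_t^k)\le\sum_i\rho_t^k(i)\Big[\ln\frac{p_i}{\mu_i}-\ln\frac{\rho_t^k(i)}{\mu_i}+(A\psi^k)_i-(A\psi)_i-(1-\sigma)\langle\theta_i,(A\theta)_i\rangle\Big].$$
Average this over $k$. By (7) and (9), the five terms become $s_1(\mu)$, $-I(t)$, $F'(t)/\sigma$, $0$ and $-(1-\sigma)D$. Thus, for almost every $t$,
$$\frac d{dt}\big(e^{-\sigma t}F(t)\big)\ge\sigma e^{-\sigma t}\big[I(t)+(1-\sigma)D-s_1(\mu)\big].$$
Since $0\le F\le\ln N$, the integral of the left side over $[t_0,t_1]$ is at most $e^{-\sigma t_1}\ln N$. Let $t_0\to0$ and $t_1\to\infty$. ∎

### 3.3 Removing the Bias

Running the chain discards information about $J_0$, but it also shrinks conditional means. We undo the shrinkage with a function of $A$. The resulting variance is a multiple of the same quantity $D$.

**Lemma 5 (Unbiased description).** *There are an index $J\sim\mu$, a random element $Y$, and a bounded random vector $V$ that is a function of $Y$, such that*
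$$\mathbb E[V\mid J]=\theta_J,\qquad I(J;Y)+\tfrac18\,\mathbb E|V-\theta_J|^2\le s_1(\mu).$$

*Proof.* Let $T$ be exponential with rate $\sigma\in(0,1)$ and independent of the chain. Put
$$J=J_0,\qquad Y=(T,J_T),\qquad h_t=\Big(1+\frac2\sigma A\Big)P_t\theta,\qquad V=h_T(J_T).$$
Then $V$ is bounded, and $I(J;Y)=\int_0^\infty\sigma e^{-\sigma t}I(t)\,dt$. We use the resolvent identity
$$\int_0^\infty\sigma e^{-\sigma t}P_{2t}\,dt=\Big(1+\frac2\sigma A\Big)^{-1}$$
twice. First,
$$\mathbb E[V\mid J=i]=\int_0^\infty\sigma e^{-\sigma t}(P_th_t)_i\,dt=\theta_i .$$
Second, by stationarity and self-adjointness,
$$\mathbb E|V|^2=\int_0^\infty\sigma e^{-\sigma t}\Big\langle\theta,\Big(1+\frac2\sigma A\Big)^2P_{2t}\theta\Big\rangle_\mu dt=\mathbb E|\theta_J|^2+\frac2\sigma D .$$
Hence $\mathbb E|V-\theta_J|^2=2D/\sigma$, and Lemma 4 reads
$$I(J;Y)+\frac{\sigma(1-\sigma)}2\,\mathbb E|V-\theta_J|^2\le s_1(\mu).$$
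Take $\sigma=1/2$. ∎

**Summary.** Every finitely supported parameter has an unbiased description whose information and variance are together bounded by a Gaussian Shtarkov complexity. The constant four in (2) will come from $\max_\sigma\sigma(1-\sigma)=1/4$.

## 4 The Factor of Four

### 4.1 Envelope Complexity for Arbitrary Penalties

**Theorem 6 (Gaussian comparison).** *For all $d\ge1$, $L>0$ and penalties $\gamma$,*
$$S_L(\gamma)\le C_L(\gamma)\le S_{4L}(\gamma).$$
*In particular, there is a prior $\pi$, depending only on $L$ and $\gamma$, such that $\mathrm{LREG}(\pi\mid\gamma;f)\le S_{4L}(\gamma)$ for every $L$-smooth model.*

*Proof.* The lower bound is Lemma 1 for the Gaussian model. For the upper bound, the change of variables $\theta\mapsto2\sqrt L\,\theta$ lets us assume $L=1/4$. By Theorem 2, it suffices to show that $\ln\int g_L\,d\nu\le S_1(\gamma)$ for each nonzero admissible $\nu$.

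Fix $0<\varepsilon<1$. For each atom $x$ of $\nu$, choose $\theta(x)$ with
$$e^{-\gamma(\theta(x))}k_L(x,\theta(x))\ge(1-\varepsilon)g_L(x).$$
Let $\theta_1,\dots,\theta_N$ be the distinct points chosen, and put
$$q_i(v)=\sum_{x:\,\theta(x)=\theta_i}\nu(\{x\})\,e^{-|x-v|^2/8},\qquad Q=\sum_ie^{-\gamma(\theta_i)}q_i(\theta_i),\qquad\mu_i=\frac{e^{-\gamma(\theta_i)}q_i(\theta_i)}Q .$$
Then $\sum_iq_i(v)\le1$ for all $v$, and $Q\ge(1-\varepsilon)\int g_L\,d\nu$.

Take $(J,Y,V)$ from Lemma 5. The function $\ln q_i(v)+|v|^2/8$ is convex, being the logarithm of a sum of exponentials of affine functions. Jensen's inequality and unbiasedness give
$$\mathbb E\ln q_J(\theta_J)\le\mathbb E\ln q_J(V)+\tfrac18\,\mathbb E|V-\theta_J|^2 .$$
Given $Y$, the numbers $q_i(V)$ are fixed and sum to at most one. By nonnegativity of relative entropy, $\mathbb E\ln q_J(V)\le-H(J\mid Y)$, where $H$ is Shannon entropy. Therefore
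$$\ln Q+\sum_i\mu_i\gamma(\theta_i)=H(J)+\mathbb E\ln q_J(\theta_J)\le I(J;Y)+\tfrac18\,\mathbb E|V-\theta_J|^2\le s_1(\mu).$$
Choosing $\beta_i=-\gamma(\theta_i)$ in (5) shows that $s_1(\mu)\le S_1(\gamma)+\sum_i\mu_i\gamma(\theta_i)$. Hence $\ln Q\le S_1(\gamma)$, and we let $\varepsilon\to0$.

The last assertion follows from Lemma 1 and the attainment in Theorem 2. ∎

The lower bound is attained by $\gamma(\theta)=\lambda|\theta|^2/2$. In that case a Gaussian $W$ gives equality in (3), and $C_L=S_L=\frac d2\ln(1+L/\lambda)$. The upper bound is approached on finite sets.

**Theorem 7 (Optimality of four).** *Let $K\subset\mathbb R^d$ be any finite set with at least two points, and let $0<\kappa<4$. Then $C_L(K)>S_{\kappa L}(K)$ for all sufficiently large $L$.*

*Proof.* Let $N=|K|$, and let $\Delta$ be the least distance between two points of $K$. Put $m=\max_v\sum_{x\in K}k_L(x,v)\ge1$. The measure $\nu=m^{-1}\sum_{x\in K}\delta_x$ is admissible, and $g_L=1$ on $K$. So $C_L(K)\ge\ln N-\ln m$.

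Let $\delta$ be the distance from a maximizing $v$ to $K$. From $1\le m\le Ne^{-L\delta^2/2}$ we get $\delta\le\sqrt{2\ln N/L}$. For large $L$, it follows that $m\le1+Ne^{-L(\Delta-\delta)^2/2}$. Thus
$$\ln N-C_L(K)\le\ln m\le\exp\{-L\Delta^2/2+o(L)\}.$$

In the Gaussian Shtarkov integral, bound the maximum over $K$ by the maximum over a closest pair plus the sum over the other points. With $\Phi$ the standard normal distribution function, this gives $e^{S_{\kappa L}(K)}\le N-2\Phi(-\Delta\sqrt{\kappa L}/2)$. Thus
$$\ln N-S_{\kappa L}(K)\ge\exp\{-\kappa L\Delta^2/8+o(L)\}.$$
Since $\kappa/8<1/2$, the claim follows. ∎

By (4), passing to Cartesian powers of $K$ multiplies both complexities by the same factor. So for $\kappa<4$ the comparison fails even with an additive constant, or with a factor that tends to one as the regret grows.

Infinite penalties are not essential here. For $\gamma=a\operatorname{dist}(\cdot,K)$ we have $C_L(\gamma)\ge C_L(K)$, while $S_{\kappa L}(\gamma)\to S_{\kappa L}(K)$ as $a\to\infty$ by dominated convergence.

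### 4.2 Regret Bound over Arbitrary Sets

**Setup.** Consider $n$ rounds of prediction with $L$-upper smooth logarithmic losses, which may depend on the past. The cumulative loss $f$ is $nL$-upper smooth, and the losses of the Bayesian predictor sum to $-\ln\int e^{-f}d\pi$. By sufficiency of the sample mean, $S_{nL}(K)$ is the minimax regret over $K$ for $n$ Gaussian observations of precision $L$. No predictor can guarantee less against all smooth losses.

**Theorem 8 (Adaptive minimaxity within a factor of two).** *Every nonempty $K\subset\mathbb R^d$ satisfies*
$$S_L(K)\le C_L(K)\le2S_L(K).$$
*Further, let $(K_B)_{B>0}$ be an increasing family of nonempty sets, and put $R_B=S_{nL}(K_B)$. There is one prior whose $n$-round regret over $K_B$, against any $L$-upper smooth losses, is at most*
$$2R_B+2\ln(2R_B+2)+1\qquad\text{for all }B>0 .$$

*Proof.* For the first claim, rescale so that $L=1$. Put $G_c(x)=\sup_{\theta\in K}\phi(x-c\theta)$, so that $\int G_c=e^{S_{c^2}(K)}$. Log-concavity of $\phi$ gives
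$$G_1\Big(\frac{x+y}2\Big)\ge\sqrt{G_2(x)\,\phi(y)}\qquad\text{for all }x,y .$$
The Prékopa–Leindler inequality turns this pointwise bound into $(\int G_1)^2\ge\int G_2\int\phi$. That is, $S_4(K)\le2S_1(K)$. Now apply Theorem 6.

For the second claim and each integer $j\ge1$, let $K^{(j)}$ be the union of the sets $K_B$ with $2R_B\le j$. If it is nonempty, monotone convergence gives $2S_{nL}(K^{(j)})\le j$, so some prior $\pi_j$ has regret at most $j$ over it. If it is empty, choose $\pi_j$ arbitrarily. The mixture $\sum_j\pi_j/(j(j+1))$ has regret at most $j+2\ln(j+1)$ over $K^{(j)}$. When $R_B<\infty$, take $j=\lfloor2R_B\rfloor+1$. ∎

## 5 Comparison of the ST Prior and the Optimal Prior

For $L=1$ and $\gamma=\lambda\|\cdot\|_1$, Miyaguchi and Yamanishi placed the envelope complexity between the orders $d\lambda^{-3}e^{-\lambda^2/2}$ and $d\lambda^{-2}e^{-\lambda^2/2}$. Their lower bound came from the Gaussian model. Replacing it with a harder smooth model closes the gap.

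**Theorem 9 ($\ell_1$-penalty).** *Let $\gamma=\lambda\|\cdot\|_1$. As $\lambda\to\infty$, uniformly in $d$,*
$$C_1(\gamma)\sim\frac4{e^2}\,\frac{d\,e^{-\lambda^2/2}}{\lambda^2},\qquad S_1(\gamma)\sim\sqrt{\frac2\pi}\,\frac{d\,e^{-\lambda^2/2}}{\lambda^3}.$$

The proof is in Appendix B. The bound stated for the ST prior has $2/e$ in place of $4/e^2$. It therefore has the right order, and exceeds the optimum by a factor tending to $e/2$. The optimal constant is reached by concentrating almost all of the mass away from zero at the two points $\pm\lambda$.

The ratio $C_1(\gamma)/S_1(\gamma)$ grows linearly in $\lambda$. So the multiplicative bound of Theorem 8 does not extend even to convex penalties, whereas the comparison of precisions in (2) holds for all penalties.

## 6 Implications and Discussions

### 6.1 Comparison to Subgaussian Comparison Theorems

Let $X$ be a random vector with $\mathbb Ee^{\langle\theta,X\rangle}\le e^{|\theta|^2/2}$ for all $\theta$, and let $G$ be standard Gaussian. The losses $|\theta|^2/2-\langle\theta,X\rangle$ form a $1$-smooth model whose base measure is the law of $X$. Theorem 6 gives
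$$\mathbb E\sup_\theta e^{\langle\theta,X\rangle-|\theta|^2/2-\gamma(\theta)}\le\mathbb E\sup_\theta e^{c\langle\theta,G\rangle-c^2|\theta|^2/2-\gamma(\theta)}\qquad\text{with }c=2. \tag{10}$$

No smaller $c>0$ works. To see this, take $K$ and $\nu$ from the proof of Theorem 7 with $\kappa=c^2$. Rescale so that $L=1$, and translate so that the maximizing $v$ is zero. Then $k_1(x,0)\nu(dx)$ is a subgaussian probability law that violates (10).

Van Handel (2025), building on Liu (2025), strengthened the comparison theorem of Talagrand (1987). He showed that $\mathbb E\varphi(X)\le\mathbb E\varphi(cG)$ for all convex $\varphi$ and a universal $c$. Song and Talagrand (2026) gave a short derivation. Khribch and Chérief-Abdellatif (2026), extending the Bayesian approach of Zadik (2026), obtained $c=2\sqrt2$.

Applying these theorems to the left side of (10) scales the linear term and leaves the quadratic term unchanged. For a single point $\theta$, this gives $e^{(c^2-1)|\theta|^2/2}$ where (10) gives $1$.

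In the other direction, (10) implies the convex-order comparison. For a penalty that is finite at finitely many points, multiply both the points and their penalty values by $\varepsilon$, and differentiate at $\varepsilon=0$. This gives $\mathbb E\varphi(X)\le\mathbb E\varphi(2G)$ for finite maxima of affine functions, and hence for all convex $\varphi$. We do not claim that two is optimal in this limit.

Several ingredients of our proof come from earlier work. Fixing the law of the maximizer is a device of Fernique, described by van Handel (2025). Bounding the effect of a data-dependent choice by mutual information follows Russo and Zou (2020) and Xu and Raginsky (2017). The weighted graph Laplacian $A$ is familiar from semi-discrete optimal transport, where it is the derivative of the cell masses (Kitagawa, Mérigot and Thibert, 2019). The steps that yield the sharp constant are the two-scale inequality of Lemma 4 and the bias correction of Lemma 5.

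### 6.2 Comparison to Known Regret Bounds for Bayes Mixtures

For a fixed regular model and growing $n$, suitably modified Jeffreys mixtures are minimax up to $o(1)$ (Xie and Barron, 2000; Takeuchi and Barron, 2024). Barron, Roos and Watanabe (2014) studied when the exact minimax predictor is a mixture, and found that negative weights may be needed.

Mourtada (2023) determined $S_L(K)$ up to universal factors for every set $K$, and identified it with the logarithm of the Wills functional for convex $K$. He also showed that a Gaussian predictive distribution has regret of the optimal order over ellipsoids.

Miyaguchi and Yamanishi obtained an explicit prior that is adaptively minimax within a factor of two over $\ell_1$-balls, in a high-dimensional limit. Theorem 8 gives the same leading factor for every nested family at every $n$ and $d$, although its prior is not explicit.

### 6.3 Mass outside the Parameter Set

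The prior cannot in general be confined to $K$. Let $K$ be the closed unit disc in the plane, let $\pi$ be supported on $K$, and let $|u|=1$. By dominated convergence,
$$\frac{\int k_L(ru,v)\,\pi(dv)}{g_L(ru)}\longrightarrow\pi(\{u\})\qquad(r\to\infty).$$
The limit is zero for all but countably many $u$. Hence every prior supported on the disc has infinite regret in the Gaussian model.

## 7 Conclusion

The envelope complexity is the exact worst-case minimax regret over smooth logarithmic losses. Relative to the Gaussian model, restricting to Bayesian predictors and enlarging the class of losses therefore have the same cost. That cost is at most a fourfold increase in precision, and four is the best possible constant.

**Limitation and future work.** The prior in Theorem 6 comes from duality, and we give no efficient way to compute it. Our hardest models are sub-probability models, as the original framework allows. The upper bound also covers normalized models, but the best constant in $S(\gamma;f)\le S_{\kappa L}(\gamma)$ over that smaller class may be below four. We have also not determined the best constant for convex penalties, or the best factor in Theorem 8.

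## Appendix A: Proof of Lemma 3

Write $\ell_i(y)=\langle\theta_i,y\rangle+\psi_i$ and $H_{ij}=\{\ell_i=\ell_j\}$. Each cell is convex and has positive measure, so it has nonempty interior.

**Reversibility.** By (6) and (7) with $\sigma=1$,
$$\frac{\mu_i}{p_i}\,\phi(y-\theta_i)=\frac{e^{\ell_i(y)}\phi(y)}{Z_1(\beta)} .$$
Since $\ell_i=\ell_j$ on $\Omega_i\cap\Omega_j$, we get $\mu_ir_{ij}=\mu_jr_{ji}$.

**Irreducibility.** Suppose the indices split into two nonempty classes with all rates between them zero. For $i,j$ in different classes, the convex set $\Omega_i\cap\Omega_j$ then has dimension at most $d-2$ (it is empty if $d=1$). Removing the affine hulls of these sets leaves a connected subset of $\mathbb R^d$. The two unions of cells divide this subset into disjoint, nonempty, relatively closed parts, which is impossible.

**Concavity.** Fix $i$ and put $\Lambda(\psi')=\ln\mathcal N_{\theta_i}(\Omega_i(\psi'))$. The set $\{(y,\psi'):y\in\Omega_i(\psi')\}$ is convex. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\Lambda$ is concave. It is finite near $\psi$ because $\Omega_i$ has nonempty interior.

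**The derivative at $\psi$.** The hyperplanes $H_{ij}$, $j\ne i$, are distinct. Indeed, if $H_{ij}=H_{ik}$ with $j\ne k$, then one of $\ell_i,\ell_j,\ell_k$ is a strict convex combination of the other two. Its cell would lie in that hyperplane and have measure zero.

The cell $\Omega_i(\psi')$ is defined by the constraints $\langle\theta_j-\theta_i,y\rangle\le c_j$, $j\ne i$, where $c_j=\psi_i'-\psi_j'$. Vary one $c_j$ and keep the others at their values for $\psi$. By Fubini's theorem, the mass of the cell is $\int_{-\infty}^{c_j}a_j(u)\,du$, where
$$a_j(u)=\frac1{|\theta_j-\theta_i|}\int_{\langle\theta_j-\theta_i,y\rangle=u}\mathbf 1\{\ell_k(y)\le\ell_i(y)\text{ for all }k\ne i,j\}\,\phi(y-\theta_i)\,\mathcal H^{d-1}(dy).$$
The other hyperplanes meet $H_{ij}$ in $\mathcal H^{d-1}$-null sets. By dominated convergence, $a_j$ is continuous at $u=\psi_i-\psi_j$, where it equals $p_ir_{ij}$.

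The logarithm of the mass thus has partial derivative $r_{ij}$ in $c_j$. A concave function that is finite near a point and has all partial derivatives there is differentiable there (Rockafellar, 1970, Theorem 25.2). Concavity now gives
$$\Lambda(\psi+h)\le\ln p_i+(Ah)_i\qquad\text{for all }h\in\mathbb R^N. \tag{11}$$

**Translation.** The substitution $y=z-(1-\sigma)\theta_i$ shows that
$$\mathcal N_{\sigma\theta_i}(\Omega_i(\psi'))=\mathcal N_{\theta_i}(\Omega_i(\psi'')),\qquad\psi_j''=\psi_j'-(1-\sigma)\langle\theta_j,\theta_i\rangle .$$
Applying (11) with $h=\psi''-\psi$ gives (8). ∎

## Appendix B: Proof of Theorem 9

By (4), we may take $d=1$. Direct integration, as in Miyaguchi and Yamanishi (2018, Appendix A), gives
$$e^{S_1(\gamma)}=1-2\Phi(-\lambda)+2\phi(\lambda)/\lambda=1+(2+o(1))\,\phi(\lambda)/\lambda^3 .$$
For the envelope complexity, multiply (3) by $e^{x^2/2}$. It becomes
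$$\int e^{vx-v^2/2}\,W(dv)\ge e^{z^2/2},\qquad z=(|x|-\lambda)_+ . \tag{12}$$

**Upper bound.** Put $a=\max_{0\le z\le\lambda}(e^{z^2/2}-1)e^{-\lambda z}$ and
$$W=\delta_0+ae^{-\lambda^2/2}(\delta_\lambda+\delta_{-\lambda})+e^{-\lambda|v|}\,\mathbf 1\{|v|\ge\lambda\}\,dv .$$
For $z=0$, the atom at zero gives (12). For $0<z\le\lambda$, the atoms contribute at least $1+ae^{\lambda z}\ge e^{z^2/2}$. For $z>\lambda$, the density contributes at least
$$e^{z^2/2}\int_\lambda^\infty e^{-(v-z)^2/2}dv\ge e^{z^2/2}.$$
So $W$ is in the envelope. Its mass is $1+2ae^{-\lambda^2/2}+2e^{-\lambda^2}/\lambda$.

To estimate $a$, put $u=\lambda z\in[0,\lambda^2]$. Then
$$\lambda^2(e^{z^2/2}-1)e^{-\lambda z}\le\tfrac12u^2e^{u^2/(2\lambda^2)-u}.$$
The right side is at most $\frac12u^2e^{-u/2}$, and it converges locally uniformly to $\frac12u^2e^{-u}\le2e^{-2}$. Hence $\limsup\lambda^2a\le2e^{-2}$, which gives the upper bound.

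**Lower bound.** Put $b=\lambda+2/\lambda$ and $q=(1-e^{-b^2/8})e^{-b^2/2}$. Let $X$ take each of the values $\pm b$ with probability $q$, and be zero otherwise. We claim that, for large $\lambda$,
$$\mathbb Ee^{vX}-1=2q(\cosh vb-1)\le e^{v^2/2}-1\qquad\text{for all }v .$$
For $|v|\le1$, the middle expression is at most $2qv^2\cosh b\le v^2/2$. For $|v|\ge1$ it is at most $qe^{|v|b}$, so it suffices to show
$$(1-e^{-b^2/8})\,e^{-(|v|-b)^2/2}\le1-e^{-v^2/2}.$$
This is immediate for $|v|\ge b/2$. For $1\le|v|\le b/2$, the left side is at most $e^{-b^2/8}\le1-e^{-1/2}$. The claim follows.

Now take expectations in (12) at $x=X$. Every $W$ in the envelope satisfies
$$W(\mathbb R)\ge1+2q\,(e^{2/\lambda^2}-1)=1+(4e^{-2}+o(1))\,\lambda^{-2}e^{-\lambda^2/2}.$$
This matches the upper bound. ∎
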